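# TRAFFIC ASSIGNMENT IN A SS/TDMA FRAME WITHOUT SPLITTING: AN UNBOUNDED ADDITIVE GAP FOR THE SET COVERING BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *We study the accuracy of Minoux's set covering bound for decomposing a traffic matrix into switching modes without splitting its entries. For every large $n$ we construct an $n\times n$ matrix whose optimum exceeds the bound by at least $c\sqrt{\log n/\log\log n}$ times its largest entry, where $c>0$ is an absolute constant. Unless P = NP, every polynomial-time lower bound and every polynomial-time heuristic has a worst-case error of at least this order. We also prove that the problem is NP-hard to approximate within any ratio below $6/5$, and that it is strongly NP-hard when the nonzero entries form a tree.*

Keywords: Combinatorial optimization; column generation; integrality gap; max edge-coloring; hardness of approximation.

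**Résumé.** — *Nous étudions la borne de recouvrement de Minoux pour la décomposition sans fractionnement d'une matrice de trafic. Pour tout $n$ assez grand, nous construisons une matrice $n\times n$ dont l'optimum dépasse cette borne d'au moins $c\sqrt{\log n/\log\log n}$ fois son plus grand coefficient, où $c>0$ est une constante. Si P ≠ NP, aucune méthode polynomiale n'évite, dans le pire des cas, une erreur de cet ordre. Le problème est en outre NP-difficile à approcher avec un rapport inférieur à $6/5$, et fortement NP-difficile sur les arbres.*

Mots clés : optimisation combinatoire; génération de colonnes; saut d'intégrité; coloration d'arêtes.

## 1. INTRODUCTION

In a satellite-switched time division multiple access (SS/TDMA) system, traffic between earth stations is carried by a succession of *switching modes*. During one mode, each station sends to at most one station and receives from at most one. If traffic blocks cannot be split, a mode lasts as long as its largest block. The problem is to distribute the entries of a traffic matrix among modes of minimum total length. It is also known as *max edge-coloring* of a simple bipartite graph.

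Minoux (1986) showed that the continuous relaxation of the set covering formulation can be solved by column generation. The resulting bound equalled the integer optimum on all his test problems, and he left the possibility of a gap open. Ribeiro, Minoux and Penna (1989) developed column generation into an exact method. Since the problem is NP-hard, some gap is to be expected. What matters is its size, and in particular *whether a fixed number of additional modes always suffices to close it*.

There are good reasons to expect so. When all nonzero entries are equal, König's theorem gives no gap at all. For nonbipartite simple graphs, one additional color suffices (Vizing 1964). For the cutting stock problem, the best known application of column generation, a constant additive gap is a long-standing conjecture (Scheithauer and Terno 1995; see Hoberg and Rothvoss 2017).

Earlier worst-case work has mostly concerned ratios. Kesselman and Kogan (2007) proved that the greedy heuristic has ratio 2, and Lucarelli and Milis (2011) obtained 1.74. De Werra *et al.* (2009) proved that ratios below $7/6$ are NP-hard. For trees, Lucarelli, Milis and Paschos (2009) gave ratio $3/2$, and Lucarelli and Milis (2011) gave an approximation scheme, leaving NP-hardness open. In coflow scheduling, Rohwedder and Schnaars (2025) round a closely related relaxation at a cost of two additional time slots per block of deadlines. Cherniavskii *et al.* (2026) reduce this to one. These losses add up over the blocks.

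We show here that the losses cannot be kept bounded. Write $t_{\max}$ for the largest entry and
$$\lambda(n)=\sqrt{\log n/\log\log n}.$$
On $n\times n$ matrices, the gap of the set covering bound can be $\Omega(\lambda(n))\,t_{\max}$ (Theorem 1). Moreover, it is NP-hard to determine the optimum within an additive error of this order (Theorem 2). Both results hold for integer matrices whose nonzero entries are within a factor 2 of each other.

The proof places many copies of a timetabling problem in one matrix and makes their defects add up. The difficulty is that a matrix has only one entry per cell. Stations that communicate only among themselves during $k$ modes must therefore number at least $k$, and one additional mode gives spare capacity to all of them. We overcome this with nested groups of stations of many different sizes, whose defects all draw on the same spare capacity. To keep the copies from helping one another, we use the induced matchings of Fischer *et al.* (2002).

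Two shorter reductions complete the paper. They raise the inapproximability ratio from $7/6$ to $6/5$ (Theorem 3) and settle the complexity on trees (Theorem 4).

## 2. DECOMPOSITION INTO SWITCHING MODES AND THE SET COVERING BOUND

Let $T$ be a nonnegative matrix. A *line* is a row or a column, and *entry* will always mean nonzero entry. We also view $T$ as a simple bipartite graph, with lines as vertices and entries as edges. Zero lines may be added freely, so $T$ need not be square.

A *mode* is a nonempty set $M$ of entries with at most one in each line. Its *length* $\ell(M)$ is the largest value of its entries. A *decomposition* is a partition of the entries into modes, and $z_I$ is the least total length of a decomposition. The set covering bound is
$$z_c=\min\Big\{\sum_M \ell(M)x_M:\ \sum_{M\ni e}x_M\ge1\ \text{for every entry } e,\quad 0\le x_M\le 1\Big\}.$$
If $z_L$ denotes the largest line sum, then $z_L\le z_c\le z_I$.

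**An example**

Consider a path with entries $e_0,\dots,e_{2q+1}$, where the two end entries have value 2 and the others have value 1. For $q=2$ this is
$$T=\begin{pmatrix}2&1&0&0\\0&1&1&0\\0&0&1&2\end{pmatrix}.$$
A decomposition into two modes separates the end entries, and one into three or more modes has length at least $2+1+1$. Hence $z_I=4$.

For $0\le i<q$, the two modes
$$\{e_0,e_2,\dots,e_{2i}\}\cup\{e_{2i+3},e_{2i+5},\dots,e_{2q+1}\},\qquad \{e_1,e_3,\dots,e_{2i+1}\}\cup\{e_{2i+4},e_{2i+6},\dots,e_{2q}\}$$
cover everything except $e_{2i+2}$. Give weight $1/q$ to each of these modes and to $\{e_2,e_4,\dots,e_{2q}\}$. This shows that $z_c\le3+1/q$.

Thus $z_I/z_c$ can approach $4/3$. The additive gap in this example is nevertheless at most $t_{\max}/2$. Taking disjoint copies does not increase it, because they can all share the same additional mode.

## 3. TIMETABLES WITH RESTRICTED AVAILABILITIES

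A *timetabling problem* $\Gamma$ consists of a simple bipartite graph with sides $U,V$, a set of $h$ *hours*, and a set $\alpha(u)$ of available hours for each vertex $u$. We always assume that $|\alpha(u)|$ is at least the degree of $u$.

A *timetable* assigns hours to some of the edges. An edge $uv$ may only receive an hour in $\alpha(u)\cap\alpha(v)$, and adjacent edges must receive different hours. We write $\nu$ for the number of vertices and $\beta$ for the least number of edges that a timetable leaves without an hour. Even, Itai and Shamir (1976) proved that deciding whether $\beta=0$ is NP-complete for $h=3$.

A *half-integral timetable* consists of two matchings for each hour, both on vertices available at that hour, such that every edge lies in exactly two of these $2h$ matchings.

**An example**

That fractional timetables need not be roundable is classical. We shall use the following instance $\Gamma_0$. Color the edges of $K_4$ properly with the three hours of $\mathbb Z_3$, and subdivide every edge once. The four original vertices are always available. The middle vertex of an edge of color $c$ is available at $c-1$ and $c+1$.

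At each hour the available vertices induce an 8-cycle. The two perfect matchings of each of these cycles form a half-integral timetable.

Suppose that a timetable gave hours to all twelve edges. At an original vertex, the map from colors to hours would be a permutation of $\mathbb Z_3$ without fixed points, hence $c\mapsto c+1$ or $c\mapsto c-1$. The two ends of every edge of $K_4$ would need opposite signs, which is impossible. So $\Gamma_0$ has $\nu=10$, $h=3$ and $\beta\ge1$.

For hardness we need instances in which many edges are left out. We start from the following result of Feige (1998, Proposition 2.1.2). Consider formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\varepsilon>0$, it is NP-hard to distinguish the satisfiable ones from those in which every assignment violates at least a fraction $\varepsilon$ of the clauses.

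**LEMMA 1.** — *For timetabling problems with $h=110$, it is NP-hard to distinguish $\beta=0$ from $\beta\ge\varepsilon\nu/25$.*

*Proof.* — Take such a formula with $m$ clauses. Each variable shares a clause with at most ten others, so we can color the variables with 11 colors, those of each clause being distinct. The hours are the pairs $(\kappa,k)$, where $\kappa$ is a color and $k\in\mathbb Z_{10}$. The side $U$ is the set of clauses.

For each variable, of color $\kappa$ say, form a cycle $v_0v_1\dots v_9$. Its even vertices are the five clauses containing the variable, and its odd vertices are new. Make $v_k$ available at $(\kappa,k-1)$, $(\kappa,k)$ and $(\kappa,k+1)$.

The edge $v_kv_{k+1}$ can receive only $(\kappa,k)$ or $(\kappa,k+1)$. If it takes its second choice, the next edge cannot take its first. There are therefore exactly two ways to give hours to the whole cycle:

- All edges take their second choice. This leaves $(\kappa,k-1)$ free at each $v_k$, and we call the variable *true*.
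- All edges take their first choice. This leaves $(\kappa,k+1)$ free at each $v_k$, and we call the variable *false*.

Finally, join each clause to a new vertex with three available hours: for each literal, the hour left free at the clause when that literal is true. There are $\nu=m+3m+m=5m$ vertices. Clauses have degree 7 and nine hours. Other vertices have degree at most 2 and three hours.

A satisfying assignment gives $\beta=0$. Conversely, take a timetable omitting $\beta$ edges, and read a truth value from each complete cycle. A clause is satisfied if its three cycles are complete and its pendant edge has an hour. An omitted edge spoils this condition for at most five clauses. In the unsatisfiable case we obtain $5\beta\ge\varepsilon m=\varepsilon\nu/5$. □

## 4. EMBEDDING MANY TIMETABLES IN ONE TRAFFIC MATRIX

Fix a timetabling problem $\Gamma$, with hours indexed by $\mathbb Z_h$, and an integer $W\ge1$. Set
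$$r=8W^2,\qquad B=rh\,2^{r-1}. \tag{1}$$
We construct a matrix $T(\Gamma,W)$ with entries in $[B,2B)$.

**Slots and periods**

Identify $\mathbb Z_2^r$ with $\{0,\dots,2^r-1\}$ through binary expansion, and let
$$G=\mathbb Z_2^r\times\mathbb Z_h\times\mathbb Z_W.$$
A *slot* is an element $(g,c,o)$ of $G$ with $g\ne0$. Its *period* is $(g,c)$, so each period has $W$ slots. The *stage* of $g$, and of the period $(g,c)$, is the integer $j\in\{1,\dots,r\}$ with $2^{j-1}\le g<2^j$.

Order the periods lexicographically. For a period $p$ of stage $j$, put
$$\delta_p=2^{r-j},\qquad w_p=B+\sum_{p'<p}\delta_{p'}.$$
Stage $j$ has $h2^{j-1}$ periods, so $\sum_p\delta_p=B$. Thus $w_p$ is strictly increasing in $p$, starts at $B$, and stays below $2B$.

Let $G_j=\{(g,c,o):g<2^j\}$. This subgroup has $2^{r-j}$ cosets, and
$$\text{if } p \text{ has stage } j,\text{ then } G_j \text{ contains every slot of period at most } p. \tag{2}$$
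Choose a representative $\xi(D)$ in each coset $D$ of each $G_j$.

**Positions**

The next lemma is a version of the construction of Ruzsa–Szemerédi graphs by Fischer *et al.* (2002). Call the elements of $X=\mathbb Z_{2r}^{16r}$ *positions*, and put $a=|X|/4$.

**LEMMA 2.** — *For $1\le g<2^r$ there are vectors $e_g\in X$ and sets $A_g\subset X$ of size $a$ such that*
$$x\in A_g\quad\text{and}\quad x+e_{g'}\in A_g+e_g\quad\Longrightarrow\quad g'=g. \tag{3}$$
*They can be found in time polynomial in $|X|$.*

*Proof.* — Consider the words of length $r$ on 16 letters. At most $2^r16^{r/2}=8^r$ words agree with a given word in $r/2$ or more places. Greedy selection therefore gives $2^r$ words, any two of which agree in fewer than $r/2$ places.

Encode each word by a 0–1 vector $e_g$, with one coordinate for each place and letter. Then $e_g\cdot e_g=r$, and $0\le e_g\cdot e_{g'}<r/2$ for $g'\ne g$. Let $A_g$ consist of the $x$ for which $e_g\cdot x$, reduced modulo $2r$, lies in $[0,r/2)$. All residues are equally frequent, so $|A_g|=a$.

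On $A_g+e_g$, the product with $e_g$ has its residue in $[r,3r/2)$. On $A_g+e_{g'}$ with $g'\ne g$, the residue lies in $[0,r)$. This proves (3). □

The integer $a$ is a multiple of $W$. Partition each $A_g$ into *groups* of $W$ positions, and give the positions of each group distinct *offsets* $o_g(x)\in\mathbb Z_W$.

**The matrix**

We proceed in four steps. Every entry except the links of step (ii) is assigned to a slot. An entry assigned to a slot of period $p$ has value $w_p$.

(i) *Boxes.* For each vertex $u$ of $\Gamma$ and each position $y$, create a *box* $(u,y)$. It has *front lines* and *back lines*, each family indexed by $G$. Front lines are rows and back lines are columns if $u\in U$, and the reverse if $u\in V$. For every slot $s$ and every $\xi\in G$, put an *internal entry*, assigned to $s$, where front line $\xi$ meets back line $\xi+s$.

(ii) *Copies of $\Gamma$.* Create a *copy* $(g,x,D)$ for every $g\neq 0$, every $x\in A_g$ and every coset $D$ of $G_j$, where $j$ is the stage of $g$. In this copy, a vertex $u$ is represented by front line $\xi(D)$ of the box $(u,x)$ if $u\in U$, and of the box $(u,x+e_g)$ if $u\in V$. Each edge of $\Gamma$ is represented by an entry of value $B$, called a *link*, where the two corresponding lines meet.

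(iii) *Hubs.* For every $g$ and $D$ as in (ii), every vertex $u$, every $c\in\alpha(u)$ and every group of $A_g$, create a new line, called a *hub of period* $(g,c)$. It is a row if $u\in U$ and a column otherwise. For each $x$ in the group, take the internal entry of slot $(g,c,o_g(x))$ on the line representing $u$ in the copy $(g,x,D)$. Move this entry along its back line to the hub. It keeps its slot and is now called a *hub entry*.

(iv) *Fillers.* Give each hub of period $p$ one further entry for each slot of period greater than $p$. This *filler* is assigned to that slot. Its other line is new and contains nothing else.

No cell receives two entries. Indeed, the two lines of a link determine its copy, and the $W$ entries moved to a hub come from different boxes. No entry is moved twice, since its box, front line and slot determine its hub.

The construction has the following two properties.

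**(A)** Each back line contains exactly one entry of each slot, and no other entry.

**(B)** The entries assigned to a slot $s=(g,c,o)$ form a mode $M_s$. If $o_g(x)=o$ and $c\in\alpha(u)$, then $M_s$ misses the line representing $u$ in the copy $(g,x,D)$.

By (A), each back line has sum $W\sum_p w_p$. No hub has a larger sum. Neither does a front line: each time it represents a vertex $u$, it loses $|\alpha(u)|$ entries of value at least $B$ and gains at most as many of value $B$. Hence
$$z_L=W\sum_p w_p. \tag{4}$$

The number of copies is
$$\sum_{j=1}^r2^{j-1}\cdot a\cdot2^{r-j}=aB/h. \tag{5}$$
The boxes have $2\nu|X||G|$ lines. There are at most $\nu aB$ hubs, each with fewer than $|G|$ fillers. For fixed $h$, the total number of lines is therefore at most
$$\nu\cdot2^{C_hW^2\log(2W)}, \tag{6}$$
where $C_h$ depends only on $h$. We take $C_h$ large enough that (6) also exceeds $2B$. The matrix can be built in time polynomial in (6).

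## 5. LENGTH OF AN OPTIMAL DECOMPOSITION. THE ADDITIVE GAP

We first check that timetables give decompositions of length $z_L$.

**LEMMA 3.** — *For the matrix $T(\Gamma,W)$, we have $z_I=z_L$ if $\beta=0$, and $z_c=z_L$ if $\Gamma$ has a half-integral timetable.*

*Proof.* — Let $s=(g,c,o)$ be a slot, and let $P$ be a matching of $\Gamma$ on vertices available at hour $c$. Add to $M_s$ the links representing $P$ in all copies $(g,x,D)$ with $o_g(x)=o$. Copies with the same $g$ use disjoint lines, so by (B) the result is a mode. Its length is still $w_{(g,c)}$.

If $\beta=0$, take for $P$ the edges of hour $c$ in a timetable that omits no edge. This gives a decomposition with the length in (4).

Given a half-integral timetable, form two modes for each slot, one from each matching of hour $c$, and give each weight $1/2$. Every entry is covered with total weight 1, and the cost is again given by (4). □

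We now consider an arbitrary decomposition, which need not respect the slots. We shall charge each edge omitted from a timetable either to a hub entry placed in a mode longer than itself or to an idle back line. Both can occur only in proportion to the excess of the total length over $z_L$.

**LEMMA 4.** — *The matrix $T(\Gamma,W)$ satisfies*
$$z_I-z_L\ \ge\ \frac{\beta W}{\nu h}\,B\ \ge\ \frac{\beta W}{2\nu h}\,t_{\max}.$$

*Proof.* — Take a decomposition of length $z_L+E$. Each mode has length $w_p$ for a unique $p$, which we call the period of the mode.

*The excess.* Let $k_*$ be the number of modes minus the number of slots. For each period $p$, let $k_p$ be the number of modes of period greater than $p$ minus the number of slots of period greater than $p$. By (A), these numbers are nonnegative. The definition of $w_p$ and (4) give
$$E=Bk_*+\sum_p\delta_pk_p. \tag{7}$$

*Displaced entries.* Call a hub entry of period $p$ *regular* if its mode has period $p$, and *displaced* if its mode has a greater period. At a hub of period $p$, the fillers occupy all but $k_p$ of the modes of period greater than $p$. So at most $k_p$ of its hub entries are displaced.

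If $p$ has stage $j$, the number of hubs of period $p$ is at most $\nu2^{r-j}a/W=\nu\delta_pa/W$. The total number of displaced entries is therefore at most
$$\frac{\nu a}{W}\sum_p\delta_pk_p. \tag{8}$$

*Holes.* A *hole* is a pair consisting of a mode and a back line that the mode misses. By (A), each back line belongs to exactly $k_*$ holes. Using (1), the number of holes is
$$\nu|X||G|\,k_*=\nu\cdot4a\cdot2^rhW\,k_*=\frac{8W}{r}\,\nu aBk_*=\frac{\nu a}{W}\,Bk_*. \tag{9}$$
By (7)–(9), there are at most $\nu aE/W$ displaced entries and holes in all.

*Marking links.* Let $M$ be a mode of period $p=(g,c)$ and stage $j$. A *block* for $M$ consists of the front and back lines of one box whose indices lie in one coset of $G_j$. Every internal entry of $M$ has period at most $p$. By (2), its two lines lie in the same block.

A block has equally many front and back lines, and the internal entries of $M$ cover equally many of each. The other entries on front lines are links, and those on back lines are hub entries. Hence, within each block,
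$$\#\{\text{links of }M\}\ \le\ \#\{\text{hub entries of }M\}+\#\{\text{back lines missed by }M\}. \tag{10}$$

By step (iii) and (2), the whole matrix has at most one hub entry of period $p$ in a given block. If the block lies in the box $(u,y)$, such an entry exists only when
$$c\in\alpha(u)\qquad\text{and}\qquad y\in\begin{cases}A_g&\text{if }u\in U,\\ A_g+e_g&\text{if }u\in V.\end{cases} \tag{11}$$

For each mode $M$ and each of its blocks, mark the links of $M$ meeting the block, with one exception: if $M$ has a regular hub entry in the block, spare one of these links. By (10), the number of marks made is at most the number of displaced entries and holes of $M$ in that block. Consequently,
$$\text{at most }\nu aE/W\text{ links are marked.} \tag{12}$$

*Reading off timetables.* Consider an unmarked link representing an edge $uv$ in a copy $(g',x,D)$, with $u\in U$ and $v\in V$. Let its mode have period $(g,c)$. The link was spared at both ends, so the mode contains a regular hub entry in both blocks met by the link. By (11),
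$$x\in A_g,\qquad x+e_{g'}\in A_g+e_g,\qquad c\in\alpha(u)\cap\alpha(v).$$
Lemma 2 gives $g=g'$. Assign the hour $c$ to the edge $uv$ in this copy.

Suppose that two unmarked links of the same copy share a line and receive the same hour. Their modes have the same period, so the shared line lies in the same block for both. Both modes contain the unique hub entry of that period in that block. They are therefore the same mode. This is impossible, since a mode has at most one entry in each line.

Thus the unmarked links of each copy form a timetable of $\Gamma$, and each copy has at least $\beta$ marked links. From (5) and (12),
$$\frac{\beta aB}{h}\le\frac{\nu aE}{W}.$$
This is the first inequality of the lemma. The second follows from $t_{\max}<2B$. □

The two main results now follow by choosing $\Gamma$.

**THEOREM 1.** — *There is a constant $c_1>0$ such that, for every sufficiently large $n$, some $n\times n$ traffic matrix satisfies*
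$$z_I\ \ge\ z_c+c_1\sqrt{\frac{\log n}{\log\log n}}\;t_{\max}.$$
*Its nonzero entries are integers at most $n$ and are within a factor 2 of each other.*

*Proof.* — Take the instance $\Gamma_0$ of section 3, and the largest $W$ for which (6) is at most $n$. Then $W=\Theta(\lambda(n))$. Complete $T(\Gamma_0,W)$ with zero lines to size $n\times n$. Lemma 3 gives $z_c=z_L$, and Lemma 4 gives $z_I-z_L\ge Wt_{\max}/60$. □

**THEOREM 2.** — *There is a constant $c_2>0$ such that it is NP-hard to distinguish $n\times n$ traffic matrices with $z_I=z_L$ from those with*
$$z_I\ \ge\ z_L+c_2\sqrt{\frac{\log n}{\log\log n}}\;t_{\max}.$$
*This holds even when the nonzero entries are integers at most $n$ and are within a factor 2 of each other.*

*Hence, unless P = NP, no polynomial-time algorithm always returns a decomposition of length less than $z_I+c_2\lambda(n)t_{\max}$, and none always returns a lower bound greater than $z_I-c_2\lambda(n)t_{\max}$.*

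*Proof.* — Take an instance $\Gamma$ of Lemma 1. We may assume that $\nu$ is large. Put $n=\nu^2$, and take the largest $W$ for which (6) is at most $n$. Again $W=\Theta(\lambda(n))$, and $T(\Gamma,W)$, completed to size $n\times n$, is built in polynomial time.

If $\beta=0$, Lemma 3 gives $z_I=z_L$. If $\beta\ge\varepsilon\nu/25$, Lemma 4 gives $z_I-z_L\ge\varepsilon Wt_{\max}/5500$. This proves the first assertion.

An algorithm of the first kind would separate the two cases by comparing its output with $z_L+c_2\lambda(n)t_{\max}$. One of the second kind would do so by comparing its output with $z_L$. □

## 6. FURTHER COMPLEXITY RESULTS AND CONCLUSIONS

The fillers above are an instance of a familiar device in coloring reductions: pendant edges keep an edge out of the first color classes. This device alone gives two more results.

Suppose that the entries have values in $\{1,\dots,k\}$, and say that an entry of value $k+1-i$ has *level* $i$. List the modes of a decomposition by nonincreasing length. Let $N_i$ be the number of modes containing an entry of level at most $i$. All such entries lie in the first $N_i$ modes, and
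$$\text{total length}=N_1+\dots+N_k. \tag{13}$$
Both reductions include a star with one edge of each level, which forces $N_i\ge i$.

**THEOREM 3.** — *For matrices with nonzero entries in $\{1,2,3,4\}$, it is NP-hard to distinguish $z_I=10$ from $z_I\ge12$. Approximation within any ratio below $6/5$ is therefore NP-hard.*

*Proof.* — Let $\Gamma$ be a timetabling problem with hours $1,2,3$, and take $k=4$. Besides the star, create one copy of $\Gamma$ for each triple $b_1<b_2<b_3$ in $\{1,2,3,4\}$, with all its edges at level $b_3$. For this copy, put $b_0=0$ and $J_i=\{b_{i-1}+1,\dots,b_i\}$.

For each vertex $u$ of the copy, each hour $i$ and each $l\in J_i$, join $u$ to a new vertex by an edge of level $l$, except when $i\in\alpha(u)$ and $l=\min J_i$. Give the new vertex $l-1$ further pendant edges, of levels $1,\dots,l-1$.

Suppose that $\beta=0$. Put every auxiliary edge of level $l$ in mode $l$, and put the edges of hour $i$ of each copy in mode $\min J_i$. The total length is 10.

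Conversely, suppose that a decomposition has length at most 11. By (13), the equality $N_b=b$ holds for three values $b_1<b_2<b_3$. Consider the corresponding copy.

An edge of level $l\in J_i$ joining $u$ to a new vertex lies in the first $b_i$ modes. The pendant edges at the new vertex occupy all of the first $b_{i-1}$ modes. So this edge lies in a mode of $J_i$.

At most one mode of $J_i$ therefore remains at $u$ for the edges of $\Gamma$, and none remains if $i\notin\alpha(u)$. All edges of the copy lie in the first $b_3$ modes. Giving hour $i$ to those in the modes of $J_i$ shows that $\beta=0$. The result follows from the theorem of Even, Itai and Shamir. □

**THEOREM 4.** — *Computing $z_I$ is strongly NP-hard when the nonzero entries form a tree.*

*Proof.* — Let $H$ be a graph on $\{1,\dots,k\}$, with $k\ge3$, and let $\tau$ be the least size of a vertex cover of $H$. Besides the star, create one component for each edge $ij$ of $H$ with $i<j$. It has a *center* joined to $j-i+1$ vertices by edges of level $j$. Each of these vertices carries $i$ pendant edges of level $i$.

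Every component has at least two leaves. Chain the components into a tree by edges of level $k$ between leaves, using each leaf at most once. We claim that
$$z_I=k(k+1)/2+\tau.$$

Suppose that a decomposition has $N_i=i$ and $N_j=j$ for an edge $ij$ of $H$. In the corresponding component, the pendant edges exclude the central edges from the first $i$ modes. This leaves only $j-i$ modes for $j-i+1$ edges at the center, which is impossible. Hence $\{i:N_i>i\}$ is a vertex cover, and (13) gives the lower bound.

Conversely, take a minimum vertex cover. Put $n_i=i+1$ if $i$ is in the cover, and $n_i=i$ otherwise. This sequence is nondecreasing. By (13), it suffices to place every edge of level $i$ in the first $n_i$ modes. This is immediate for the star. For the component of an edge $ij$, there are two cases.

- If $j$ is in the cover, use modes $i+1,\dots,j+1$ at the center and modes $1,\dots,i$ for the pendant edges.
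- Otherwise $i$ is in the cover. Use modes $i,\dots,j$ at the center. Each neighbor of the center still has at least $i$ of the first $i+1$ modes free for its pendant edges.

Finally, each chaining edge is adjacent to only two edges, so one of the first $k$ modes is free for it. This proves the claim. The tree and its values have size polynomial in $k$. □

We close with three observations on the scope of these results.

(a) In Theorem 1, the relaxation has a half-integral optimal solution in which the modes of each length have total weight exactly $W$. Requiring an integer number of modes of each length therefore does not reduce the gap.

(b) The construction also rules out an analogue of Vizing's theorem for edge-coloring with deadlines. In $T(\Gamma_0,W)$, number the slots by decreasing period. Give each entry the number of its slot as a deadline, and give the links the last deadline. The fractional coloring of Lemma 3 meets every deadline. An integral coloring with lateness at most $C$ would have length at most $z_L+Ct_{\max}$, so Lemma 4 forces $C\ge W/60$. The maximum degree $\Delta$ is less than $|G|=2^{O(W^2)}$. Thus lateness $\Omega(\sqrt{\log\Delta})$ can be unavoidable in a fractionally feasible *simple* bipartite instance.

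(c) We prove no matching upper bound, and do not claim that $\lambda(n)$ is the exact order of the worst gap. Our matrices are far larger than practical ones, and the excess proved in Theorem 1 is a vanishing fraction of their total length. The results are consistent with the accuracy that Minoux observed on his test problems. They show that no guarantee within a fixed multiple of $t_{\max}$ holds for his bound or, unless P = NP, for any other polynomial-time bound.
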